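# How Many Answer Options Does a Hybrid Crowd Need? Sharp Worst-Case Bounds for Truthful Questionnaires

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker asks a crowd whether it will rain tomorrow. The crowd is *hybrid*: its members receive conditionally independent signals of several known kinds, mixed in unknown proportions. Han et al. (2021) showed how to elicit such signals truthfully with a continuum of possible reports. How far can the report space be reduced?

We answer this question when every agent picks one of the same $m$ options and untruthful answers must be strictly suboptimal for every composition of the crowd. Suppose each group has *strength* at least $\sigma$, where strength is twice the standard deviation of the posterior under a uniform prior. With full reports, the worst-case error exponent is about $\sigma^2/2$. With $m$ options it is
$$\tfrac12\Big((\sigma-\pi/m)_+ +O\big(\sigma^2\log\tfrac1\sigma\big)\Big)^2\qquad(\sigma\to0).$$
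Thus any $m>\pi/\sigma$ options, with slightly overlapping meanings, suffice for a large crowd. Below $\pi/\sigma-O(\log\frac1\sigma)$ options, no number of agents beats a coin toss in the worst case, even if each agent holds a binary signal. If agents obey a common randomized reporting rule instead, the exponent is $\Theta(\sigma^{2m/(m-1)})$. Strict incentives therefore raise the number of options needed for a constant fraction of the full exponent from $\Theta(\log\frac1\sigma)$ to $\Theta(\frac1\sigma)$.

## 1 Introduction

Peer prediction pays for unverifiable information by comparing the reports of different agents. Han et al. [2021] extended it to *hybrid crowds*, in which groups of agents receive signals from different spaces and the group sizes are unknown. Their two mechanisms let each agent report any signal of any group. Their simulations indicate that forcing all agents onto one short list of answers reduces accuracy, and they leave a theory of accuracy and sample complexity open.

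For a homogeneous crowd with a known signal distribution, a short list does little statistical harm. Two well-chosen options increase the number of agents needed by at most a logarithmic factor [Pensia et al., 2022]. Hybrid crowds behave differently.

**Example 1 (Two groups that imitate each other).** Sun and rain are equally likely tomorrow. An agent in group 1 sees a clear evening sky with probability $0.6$ before sun and $0.5$ before rain. For group 2 the probabilities are $0.5$ and $0.4$. If half of a large crowd answers "clear", the crowd could be group 1 before rain or group 2 before sun. More agents do not help.

To resolve the ambiguity, the decision maker must induce the groups to answer differently. Payments can sort agents only by their beliefs, and these are close: $6/11$ against $5/9$ after a clear sky, and $4/9$ against $5/11$ otherwise. The questionnaire needs a boundary inside one of these two gaps.

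With more groups there are more gaps to hit, which leads to our question.

> **How many options must a truthful questionnaire offer a hybrid crowd, and what accuracy do they buy?**

### 1.1 Our Contributions

Throughout, the ground truth is binary, signals are conditionally independent, and each agent answers one common questionnaire once. Incentives and accuracy must hold for every composition of the crowd, and every group has strength at least $\sigma$.

**The main contribution** is that, in the worst case and to first order as $\sigma\to0$, a truthful questionnaire with $m$ options reduces the effective strength from $\sigma$ to $(\sigma-\pi/m)_+$.

- For $m>\pi/\sigma$, an explicit mechanism has error at most $\exp(-N(\sigma-\pi/m)^2/2)$ with $N$ agents. Its options are slightly overlapping intervals of beliefs, and it is truthful once $N$ exceeds an explicit bound (Theorem 1).
- One family of groups with binary signals shows that no truthful mechanism improves the effective strength by more than $O(\sigma^2\log\frac1\sigma)$. Below $\pi/\sigma-O(\log\frac1\sigma)$ options, the worst-case error is at least $1/2$ for every $N$ (Theorem 2).
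- Under a uniform prior, an equally spaced probability scale fails on the same family up to nearly $1/\sigma^2$ options (Corollary 1).

**Two further results** locate the source of this cost. With only $n$ groups, $n+1$ options always suffice to learn the truth from a large crowd. This is exactly optimal for $n$ up to about $\pi/(2\sigma)$ (Theorem 3). With many groups but obedient agents, two options suffice to learn the truth, and the optimal exponent is $\Theta(\sigma^{2m/(m-1)})$ (Theorem 4).

### 1.2 Related Work and Discussions

**Coarse reports in elicitation.** Following Miller et al. [2005], peer prediction usually identifies reports with signals. Frongillo, Kash and Monroe [2025] study signals richer than reports. They analyze which threshold strategies are equilibria, and which are stable, for symmetric agents. We ask instead whether the reports reveal the ground truth under an unknown mixture of groups.

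It is known that payments divide beliefs into convex cells [Lambert and Shoham, 2009; Frongillo and Witkowski, 2017], and Lemma 1 is a simple case of this fact. Our payments are sums of threshold bets, as in Schervish [1989]. Whitmeyer [2026] characterizes undominated ways to bin one known distribution of posteriors.

**Identifying the state.** Posteriors alone may fail to identify the state when the information structure is unknown [Prelec et al., 2017; Arieli et al., 2020]. Arieli et al. [2018] use binary structures that look alike in opposite states, and we borrow that device. Their aggregator does not know the prior. Ours does, so exact posteriors would suffice, and the issue is the resolution at which they must be collected.

**Distributed detection.** For one known pair of distributions, Bhatt et al. [2021] and Pensia et al. [2022] show that quantization loses at most a logarithmic factor, and that logarithmically many messages lose only a constant factor. Chen and Wang [2019] find optimal tests for anonymous heterogeneous sensors with known group sizes. We show that unknown group sizes make the loss polynomial for fixed $m$, and that strict incentives can then make it total.

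## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $z_+=\max(z,0)$. Logarithms are natural, and constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

For distributions $Q_0,Q_1$ on a finite set, the least average error of a test based on $N$ independent samples is
$$e_N(Q_0,Q_1)=\tfrac12\sum\min\big(Q_0^{\otimes N},Q_1^{\otimes N}\big).$$
We use three standard facts.

- **(F1)** We have $e_N(Q,Q)=1/2$. Applying the same map to both distributions cannot decrease $e_N$.
- **(F2)** We have $e_N(Q_0,Q_1)\ge\frac14\big(\sum\sqrt{Q_0Q_1}\big)^{2N}$ (Le Cam's inequality; see Tsybakov [2009, Chapter 2]).
- **(F3)** If both distributions have full support, then $-\frac1N\log e_N$ tends to $\mathrm{Ch}(Q_0,Q_1)=-\min_{t\in[0,1]}\log\sum Q_0^{1-t}Q_1^t$, which is positive when $Q_0\ne Q_1$ [Chernoff, 1952].

## 3 Our Model

**Ground Truth and Groups.** The ground truth $Y\in\{0,1\}$ has prior $P=\Pr[Y=1]\in(0,1)$. A *crowd model* is a finite list of groups. Group $l$ has its own discrete or continuous signal space $\Theta^l$, with density $f^l_y$ given $Y=y$. Let $\Theta$ be the disjoint union of these spaces. A *composition* assigns each of $N$ agents to a group. Signals are independent given $Y$. The prior and the crowd model are public, but the composition is not.

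**Leans and Strength.** The *lean* of a signal $s\in\Theta^l$ is
$$x(s)=\frac{f_1^l(s)-f_0^l(s)}{f_1^l(s)+f_0^l(s)}\in[-1,1],$$
where signals with zero denominator are discarded. Let $\mathbb E^l_y$ denote expectation under $f^l_y$, and $\mathbb E^l$ expectation under $(f_0^l+f_1^l)/2$. Then
$$\mathbb E^l x=0,\qquad \mathbb E_1^l g=\mathbb E^l[(1+x)g],\qquad \mathbb E_0^l g=\mathbb E^l[(1-x)g].\tag{1}$$
In every group, the posterior of $Y=1$ is the same function of the lean:
$$p(x)=\frac{P(1+x)}{P(1+x)+(1-P)(1-x)},\qquad p'(x)\ge \frac{P(1-P)}2.\tag{2}$$

The *strength* of group $l$ is $\sigma_l=(\mathbb E^l x^2)^{1/2}$. A *$\sigma$-crowd* is a crowd model in which every $\sigma_l\ge\sigma$.

Given all signals of a $\sigma$-crowd, the likelihood ratio test errs with probability at most $(1-\sigma^2)^{N/2}$, because $\mathbb E^l\sqrt{1-x^2}\le\sqrt{1-\sigma^2}$. A group with leans $\pm\sigma$ has exactly this exponent. The benchmark for full reports is therefore $\sigma^2/2+O(\sigma^4)$.

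**Mechanisms.** An *$m$-option mechanism* has three parts:

- *labels* $L_1,\dots,L_m$, which are sets covering $\Theta$;
- a payment rule $[m]^N\to\mathbb R^N$;
- a decision rule $\hat Y:[m]^N\to\{0,1\}$.

Both rules may be randomized and may treat agents differently. A *strategy* is a possibly randomized map $\Theta\to[m]$. It is *truthful* if it reports $k$ only on signals in $L_k$. The *error* of the mechanism is the supremum of $\Pr[\hat Y\ne y\mid Y=y]$ over $y$, compositions, and profiles of truthful strategies.

**Definition 1 (Strict label truthfulness).** A mechanism is *strictly label truthful* if the following holds for every composition, agent and signal. Whenever the other agents use truthful strategies, every option that maximizes the agent's expected payment has a label containing her signal.

For disjoint labels, this says that truthful reporting is a strict Bayesian Nash equilibrium in every composition. We allow overlaps because an agent with a continuous signal has indifference points, and these can move with the composition. The definition then asks that the truthful strategies be closed under best responses, in the spirit of Basu and Weibull [1991].

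## 4 The Tangent Mechanism

The questionnaire divides the angle $\arctan(x/\sigma)$ into equal parts.

**Definition 2.** For $0<\sigma\le1$ and $m>\pi/\sigma$, put
$$t_k=\sigma\tan\Big(\big(\tfrac{2k}m-1\big)\arctan\tfrac1\sigma\Big)\quad(0\le k\le m),\qquad \delta=\frac{\sigma^2}{16m}.$$
Label $k$ consists of the signals with lean in $I_k=[t_{k-1}-\delta,\,t_k+\delta]\cap[-1,1]$. With $\eta=\pi/(m\sigma)$ and $\lambda=1-\eta$, define
$$R(x)=1+\eta x+\frac\lambda2(\eta\sigma^2-x^2),\qquad g_k=\log\max_{x\in I_k}\frac{1+x}{R(x)}.$$
The *tangent mechanism* outputs $\hat Y=1$ exactly when the weights $g_k$ of the reports have a positive sum. Let $\hat Y_{-i}$ be the same decision computed without agent $i$. If agent $i$ reports $k$, she is paid
$$\sum_{j=1}^{k-1}\big(\hat Y_{-i}-p(t_j)\big).\tag{3}$$

The mechanism uses $\sigma$ and $P$, but not the signal distributions.

**Theorem 1 (Guarantee of the tangent mechanism).** *Let $0<\sigma\le1$ and $m>\pi/\sigma$. On every $\sigma$-crowd, the tangent mechanism has error at most*
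$$\exp\Big(-\frac N2\Big(\sigma-\frac\pi m\Big)^2\Big).$$
*It is strictly label truthful whenever*
$$N\ge1+\frac{2}{(\sigma-\pi/m)^2}\log\frac{32m}{P(1-P)\sigma^2}.$$

For example, 32 options suffice for all $0.1$-crowds. For a fixed crowd model with finite signal spaces, the labels can also be made disjoint, with a larger requirement on $N$ (Appendix B).

**Proof Sketch.** An algebraic identity shows that $(1+x)e^{-g_k}\le R(x)$ and $(1-x)e^{g_k}\le R(-x)$ on $I_k$. Since $R$ is quadratic, its expectation depends only on the strength, which gives the error bound. In a large crowd $\hat Y_{-i}$ is then almost always correct, so (3) is nearly a collection of bets on $Y$ at prices $p(t_j)$. Appendix B contains the full proof.

## 5 The Lower Bound

The next theorem shows that both the constant $\pi$ and the shape of the tradeoff are optimal. It applies even to mechanisms designed for the given crowd model.

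**Theorem 2 (Lower bound for truthful questionnaires).** *There are absolute constants $C,\sigma_0>0$ such that, for every $0<\sigma\le\sigma_0$, some $\sigma$-crowd with two signals per group has the following property. Given any $m$, put*
$$\tau=\sigma-\frac\pi m+C\sigma^2\log\frac1\sigma .$$

1. *If $\tau\le0$, every strictly label truthful $m$-option mechanism has error at least $1/2$, for every $N$. This covers all $m\le\pi/\sigma-\pi C\log\frac1\sigma$.*
2. *If $\tau>0$, every such mechanism has error at least $\exp(-N\tau^2/2-o(N))$. For fixed $\sigma$, the $o(N)$ term is uniform over mechanisms.*

Let $E_m(\sigma)$ be the infimum, over $\sigma$-crowds, of the best value of $\limsup_N-\frac1N\log(\text{error})$ attained by strictly label truthful $m$-option mechanisms. Theorems 1 and 2 give, uniformly in $m$,
$$\sqrt{2E_m(\sigma)}=\Big(\sigma-\frac\pi m\Big)_++O\Big(\sigma^2\log\frac1\sigma\Big).$$

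**Proof Sketch.** Incentives force the mechanism to accept a strategy that pools intervals of leans, regardless of group. A binary group of strength $\sigma$ has leans $\sigma\tan\theta$ and $-\sigma\cot\theta$ for some $\theta\in(0,\pi/2)$. The options must cover one quarter circle of positive leans and one of negative leans, a total angle of $\pi$. Somewhere, therefore, the two leans can move by an average angle of about $\pi/m$ without changing the reports. This movement cancels $\pi/m$ of the strength. Appendix C contains the full proof.

The same crowd model shows that the spacing of the options matters.

**Corollary 1 (Equally spaced scales).** *Let $P=1/2$, and suppose agents report which of $m$ equal subintervals of $[0,1]$ contains their posterior. There is an absolute constant $C'$ such that, on the crowd model of Theorem 2, every decision rule has worst-case error at least $1/2$ whenever $m\le(1-C'\sigma)/\sigma^2$.*

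**Remarks on Scope.**

1. Han et al. assume one group of continuous experts and at least two or three agents in each group. We can add a Gaussian expert group and reserve three agents per group. Lemma 1 still applies when $N$ exceeds the number of reserved agents. These agents reduce $e_N$ by at most a factor independent of $N$, since $\min(ab,a'b')\ge\min(a,a')\min(b,b')$. The exponent bound survives, and $1/2$ becomes a positive constant depending on $\sigma$.
2. If agents are divided among $v$ different lists of $m$ labels, Theorem 2 holds with $v(m-1)+1$ in place of $m$. To see this, apply Lemma 1 to each list and run the proof on the common refinement of the interval rules.
3. An answer must mean the same thing in every composition. The theorem does not cover agents who know the composition and adapt the meaning of their answers to it.

## 6 Few Groups and Obedient Agents

Theorem 2 combines many groups with strict incentives. We now remove each ingredient in turn.

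**Theorem 3 (Few groups).**

1. *Every crowd model with $n$ groups of positive strength admits mechanisms with at most $n+1$ options that are strictly label truthful for all large $N$ and have error exponentially small in $N$.*
2. *If $\sigma>0$ and $(n+2)\arctan\sigma<\pi/2$, there is a $\sigma$-crowd with $n$ binary groups on which every strictly label truthful mechanism with at most $n$ options has error at least $1/2$.*

**Proof Sketch.** Carathéodory's theorem yields an increasing function of the lean that has at most $n$ jumps and mean zero in every group. For the converse, we extend Example 1 to a chain of $n$ groups. See Appendix D.

Next, suppose all agents obey one prescribed strategy $\Theta\to[m]$, with no incentive constraint. The strategy may be randomized and may depend on the agent's group. Error is still measured in the worst case over $y$ and the composition.

**Theorem 4 (Obedient agents).** *Let $0<\sigma\le1/4$, $m\ge2$ and $\kappa=\sigma^{2m/(m-1)}$.*

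1. *One strategy and decision rule have error at most $e^{-N\kappa/16}$ on every $\sigma$-crowd.*
2. *On some $\sigma$-crowd with $O(\log\frac1\sigma)$ binary groups, every strategy and decision rule have error at least $\frac14e^{-O(N\kappa)}$.*

Obedient agents thus reach a constant fraction of the exponent $\sigma^2/2$ with $\Theta(\log\frac1\sigma)$ options. By Theorems 1 and 2, strategic agents need $\Theta(1/\sigma)$.

**Proof Sketch.** Obedient agents can round their leans randomly, and without bias, to a geometric grid. Conversely, a good test needs a positive and a negative weight near every scale between $\sigma$ and $1/2$. See Appendix E.

## 7 Conclusions and Future Work

For large hybrid crowds, a continuum of reports can be replaced by about $\pi/\sigma$ common options, and in the worst case by no fewer. Three questions remain. Can the additive $O(\log\frac1\sigma)$ gap in the threshold be closed? What is the threshold for a non-binary ground truth? Is the logarithmic factor in the crowd size of Theorem 1 necessary for incentives?

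## A Helping Lemmas

An *interval rule* is a map $\rho:[-1,1]\to[m]$ whose level sets are intervals, possibly empty or degenerate.

**Lemma 1.** *In every strictly label truthful mechanism, $s\mapsto\rho(x(s))$ is a truthful strategy for some interval rule $\rho$.*

*Proof.* Fix groups and truthful strategies for agents $2,\dots,N$. Let $u_k(y)$ be agent 1's expected payment for option $k$ given $Y=y$. By conditional independence, her expected payment at lean $x$ is
$$(1-p(x))u_k(0)+p(x)u_k(1),$$
whatever her group. Let $\rho(x)$ be the least maximizing $k$. Each level set is defined by linear inequalities in $p(x)$, so it is an interval. Definition 1, applied with agent 1 in each group in turn, gives $s\in L_{\rho(x(s))}$ for all $s$. ∎

When all agents use one strategy, let $Q^l_y$ be the distribution of a report from group $l$ given $Y=y$. Let $\mathcal Q_y$ be the convex hull of these distributions over $l$.

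**Lemma 2.** *For any $Q_0\in\mathcal Q_0$ and $Q_1\in\mathcal Q_1$, every decision rule has worst-case error at least $e_N(Q_0,Q_1)$. In particular, the error is at least $1/2$ if the hulls meet.*

*Proof.* For each $y$, draw the agents' groups independently with the mixing weights of $Q_y$. Given $Y=y$, the reports then have law $Q_y^{\otimes N}$. The worst-case error is at least the average over $y$ and these draws. ∎

**Lemma 3.** *Let $-1=t_0<\dots<t_m=1$ and $\delta>0$, and let label $k$ consist of the signals with lean in $[t_{k-1}-\delta,t_k+\delta]$. Suppose the weight $g\in\{g_1,\dots,g_m\}$ of an agent's report satisfies*
$$\mathbb E_1^le^{-g}\le e^{-\kappa},\qquad \mathbb E_0^le^{g}\le e^{-\kappa}$$
*for every group and truthful strategy. Then deciding by the sign of the total weight has error at most $e^{-\kappa N}$. With payments (3), the mechanism is strictly label truthful if $e^{-\kappa(N-1)}\le P(1-P)\delta/2$.*

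*Proof.* The error bound follows from Markov's inequality and conditional independence.

Apply that bound to the agents other than $i$. If $i$ has lean $x$, her expectation $q$ of $\hat Y_{-i}$ satisfies $|q-p(x)|\le e^{-\kappa(N-1)}$. Moving from option $j$ to $j+1$ changes her expected payment by $q-p(t_j)$. An optimal option $k$ therefore has $q\ge p(t_{k-1})$ if $k>1$, and $q\le p(t_k)$ if $k<m$. By (2), $t_{k-1}-\delta\le x\le t_k+\delta$. ∎

## B Proof of Theorem 1

Put $c=R(0)=1+\eta\lambda\sigma^2/2\le1+\sigma^2/8$. The function $R$ is concave and $R(1)\ge R(-1)\ge\lambda/2$. Hence $R>0$ on $[-1,1]$, and the weights are well defined.

**Step 1: the labels are narrow.** Measure a lean $x$ by its angle $\arctan(x/\sigma)$. Since $\arctan\sigma\ge\pi\sigma/4$, the interval $[t_{k-1},t_k]$ has angular length
$$\frac{\pi-2\arctan\sigma}m\le\frac\pi m\Big(1-\frac\sigma2\Big).$$
The two overlaps add at most $2\delta/\sigma\le\frac\pi m\cdot\frac\sigma{24}$. So $I_k$ has angular length at most
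$$\frac\pi m\Big(1-\frac{11\sigma}{24}\Big)\le\frac\pi m\Big(1-\frac{\sigma^2}8\Big)\Big(1-\frac{\sigma^2}3\Big)\le\arctan\frac{\pi}{mc}.$$
The last step uses $\arctan z\ge z(1-z^2/3)$ with $z=\pi/(mc)\le\sigma$.

Let $x,x'\in I_k$. Their angles differ by less than $\pi/2$, so $\sigma^2+xx'>0$. The tangent of the difference is $\sigma(x'-x)/(\sigma^2+xx')$. Therefore
$$c\,(x'-x)\le\eta\,(\sigma^2+xx').\tag{4}$$

**Step 2: a pointwise bound.** Expanding both sides, with $\eta+\lambda=1$, verifies the identity
$$\begin{aligned}R(x')R(-x)-(1+x')(1-x)={}&\lambda\Big(1+\frac{x'-x}2\Big)\Big(\eta(\sigma^2+xx')-c(x'-x)\Big)\\&+\frac{\lambda^2}4(\eta\sigma^2-xx')^2 .\end{aligned}$$
By (4), the right side is nonnegative for $x,x'\in I_k$. Taking $x'$ to be the maximizer in the definition of $g_k$ gives $(1-x)e^{g_k}\le R(-x)$ on $I_k$. The bound $(1+x)e^{-g_k}\le R(x)$ holds there by definition.

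**Step 3: expectations.** By (1), for every group and truthful strategy, both $\mathbb E_1^le^{-g}$ and $\mathbb E_0^le^{g}$ are at most
$$\mathbb E^lR(\pm x)=1+\frac\lambda2(\eta\sigma^2-\sigma_l^2)\le1-\frac{\lambda^2\sigma^2}2 .$$
Since $\lambda\sigma=\sigma-\pi/m$, Lemma 3 with $\kappa=(\sigma-\pi/m)^2/2$ proves the theorem. ∎

**Disjoint labels.** Suppose $\Theta$ is finite. Move the interior cut points by less than $\delta/2$, keeping their order, so that none is the lean of a signal. Then shrink the overlap to less than $\delta/2$ and until each signal has one label. The new labels lie inside the old ones, so the same weights satisfy Lemma 3. For large $N$, truthful reporting is a strict Bayesian Nash equilibrium with the same error bound.

## C Proof of Theorem 2 and Corollary 1

### C.1 The Crowd Model

For angles $\alpha,\beta$, put $a=\sigma\tan\alpha$ and $b=\sigma\cot\beta$. When $0<a,b<1$, *group $(\alpha,\beta)$* has signals $+$ and $-$, with
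$$f_1(+)=\frac{b(1+a)}{a+b},\qquad f_0(+)=\frac{b(1-a)}{a+b}.$$
Its leans are $a$ and $-b$, and its squared strength is $ab=\sigma^2\tan\alpha/\tan\beta$. The log-odds $\Lambda_y=\log\frac{f_y(-)}{f_y(+)}$ are
$$\Lambda_1=\log(\tan\alpha\tan\beta)+\log\frac{1-b}{1+a},\qquad \Lambda_0=\log(\tan\alpha\tan\beta)+\log\frac{1+b}{1-a}.\tag{5}$$

Let $M\ge100$ be an absolute constant, fixed in the proof of Lemma 4, and let $\sigma_0$ be small in terms of $M$. The *grid* consists of the multiples of $\sigma^2$ in $[(M-8)\sigma,\ \pi/2-(M-8)\sigma]$. The crowd model contains group $(\alpha,\beta)$ for all grid points $\alpha\ge\beta$. All leans have absolute value at most $1/(M-8)$, and all strengths are at least $\sigma$.

### C.2 A Local Bound

Fix an interval rule $\rho$ with $m$ options, and let all agents use it. The level sets of $\alpha\mapsto\rho(\sigma\tan\alpha)$ partition $(0,\pi/2)$ into intervals, which we call *positive cells*. The level sets of $\beta\mapsto\rho(-\sigma\cot\beta)$ are the *negative cells*. Let $w_+(\theta)$ and $w_-(\theta)$ be the lengths of the cells containing $\theta$.

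At most one option is used on leans of both signs, so there are at most $m+1$ nonempty cells in total. Hence
$$\int_0^{\pi/2}\Big(\frac1{w_+}+\frac1{w_-}\Big)\,d\theta\le m+1.\tag{6}$$
On $K=[M\sigma,\ \pi/2-M\sigma]$, define
$$W(\theta)=w_+(\theta+4\sigma)+w_-(\theta-4\sigma).$$
Also let $h(\theta)=\tan\theta+\cot\theta=2/\sin2\theta$, the derivative of $\log\tan\theta$.

**Lemma 4.** *There is an absolute constant $c_1$ with the following property. If $\mathcal Q_0$ and $\mathcal Q_1$ are disjoint, then for every $\theta\in K$ there are groups $A,B$ on which $\rho$ induces the same map $\{+,-\}\to[m]$, and*
$$0<\sqrt{2\,\mathrm{Ch}(f_0^B,f_1^A)}\le\sigma-\frac{W(\theta)}2+c_1\sigma^2h(\theta).\tag{7}$$

*Proof.* Write $h=h(\theta)$, $W=W(\theta)$ and $\varepsilon=\sigma h\le2/M$. The constants hidden below do not depend on $M$. The function $1/h(\cdot)$ is 1-Lipschitz. Thus, for $|\theta'-\theta|\le8\sigma$,
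$$h(\theta')=h\cdot(1+O(\varepsilon)),\qquad \log\tan\theta'=\log\tan\theta+O(\varepsilon).\tag{8}$$

*Choice of groups.* The positive cell containing $\theta+4\sigma$ meets $[\theta,\theta+8\sigma]$ in an interval of length at least $\min(w_+(\theta+4\sigma),4\sigma)$. Let $\alpha_0\le\alpha_1$ be the extreme grid points of that interval. If it has no grid point, its length is at most $\sigma^2$, and we take $\alpha_0=\alpha_1$ to be any grid point in $[\theta,\theta+8\sigma]$. Choose $\beta_0\le\beta_1$ in $[\theta-8\sigma,\theta]$ in the same way, using the negative cell containing $\theta-4\sigma$. Then
$$(\alpha_1-\alpha_0)+(\beta_1-\beta_0)\ge\min(W,4\sigma)-4\sigma^2.$$
Both $A=(\alpha_1,\beta_1)$ and $B=(\alpha_0,\beta_0)$ belong to the crowd model, and $\rho$ treats their signals identically.

*Their distance.* By (8), both groups have $a+b=\varepsilon+O(\varepsilon^2)$. Put $\Delta=\Lambda_0(B)-\Lambda_1(A)$. Using (5), (8) and $\sigma^2h\le\varepsilon^2$,
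$$\begin{aligned}\Delta&=2\varepsilon-h\cdot(\alpha_1-\alpha_0+\beta_1-\beta_0)+O(\varepsilon^2)\\&\le h\cdot\big(2\sigma-\min(W,4\sigma)\big)+O(\varepsilon^2).\end{aligned}\tag{9}$$

If $\Delta\le0$, then $\Lambda_1(B)<\Lambda_0(B)\le\Lambda_1(A)$. In that case $f_0^B$ is a mixture of $f_1^B$ and $f_1^A$, so the hulls meet. Hence $\Delta>0$.

If $W\ge4\sigma$, then (9) gives $\Delta\le-2\varepsilon+O(\varepsilon^2)$. We fix $M$ large enough that this is negative. Hence $W<4\sigma$.

*Their Chernoff information.* Let $\psi(z)=\log(1+e^z)$. For two binary distributions with log-odds $z$ and $z'$,
$$\mathrm{Ch}=\max_{t\in[0,1]}\big[(1-t)\psi(z)+t\psi(z')-\psi((1-t)z+tz')\big]\le\frac{(z-z')^2}8\max\psi'',$$
where the last maximum is over the interval between $z$ and $z'$. Here both log-odds are $2\log\tan\theta+O(\varepsilon)$. Since $\psi''(2\log\tan\theta)=h^{-2}$ and $|(\log\psi'')'|\le1$,
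$$\sqrt{2\,\mathrm{Ch}(f_0^B,f_1^A)}\le\frac{\Delta}{2h}(1+O(\varepsilon))\le\sigma-\frac W2+O\Big(\frac{\varepsilon^2}h\Big).$$
The last step uses (9) and $\Delta=O(\varepsilon)$. Finally, $\varepsilon^2/h=\sigma^2h$, and the Chernoff information is positive because $\Delta\neq0$. ∎

### C.3 Averaging

Take $\rho$ from Lemma 1. Since $4/(u+v)\le1/u+1/v$, inequality (6) gives $\int_K4/W\le m+1$. By Cauchy–Schwarz, the mean of $W/2$ over $K$ is at least
$$\frac{2|K|}{m+1}=\frac{\pi-4M\sigma}{m+1}.$$
The mean of $h$ is $2\log\cot(M\sigma)/|K|=O(\log\frac1\sigma)$. So for some $\theta\in K$, the right side of (7) is at most
$$\sigma-\frac{\pi-4M\sigma}{m+1}+O\Big(\sigma^2\log\frac1\sigma\Big).\tag{10}$$

If $m<1/\sigma$, then (10) is negative for small $\sigma$. If $m\ge1/\sigma$, then $(\pi-4M\sigma)/(m+1)\ge\pi/m-O(\sigma^2)$, so (10) is at most $\tau$ for a suitable $C$.

When the hulls meet, the error is at least $1/2$ by Lemma 2. By (7), they must meet if $m<1/\sigma$ or $\tau\le0$. This proves part 1.

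When the hulls are disjoint, Lemma 4 gives groups with $\mathrm{Ch}(f_0^B,f_1^A)\le\tau^2/2$. By Lemma 2 and (F1), the error is at least
$$e_N(Q_0^B,Q_1^A)\ge e_N(f_0^B,f_1^A).$$
There are finitely many pairs of groups, so (F3) holds uniformly over them. This proves part 2. ∎

### C.4 Proof of Corollary 1

The reporting rule divides the leans into intervals of length $2/m$. Suppose the hulls are disjoint, and apply Lemma 4 at $\theta=\pi/4$. Its proof shows $W<4\sigma$, so both cells lie within $8\sigma$ of $\pi/4$. Each is therefore the preimage of a whole interval of length $2/m$.

In this range, $\sigma\tan\alpha$ and $-\sigma\cot\beta$ have derivative $2\sigma(1+O(\sigma))$. Hence $W/2=(1+O(\sigma))/(m\sigma)$, and (7) forces $m>(1-C'\sigma)/\sigma^2$. For smaller $m$ the hulls meet, and Lemma 2 applies. ∎

## D Proof of Theorem 3

**Part 1.** Let $T$ be the set of $t\in(-1,1)$ that are not atoms of the lean in any group. It omits only countably many points. Define
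$$F_l(t)=\mathbb E^l\mathbf 1[x>t],\qquad H_l(t)=\mathbb E^l\big[x\,\mathbf 1[x>t]\big],\qquad v(t)=\big(F_l(t)-F_n(t)\big)_{l<n}.$$
Since $\mathbb E^lx=0$, we have $\int_{-1}^1F_l=1$, and so $\int_Tv=0$. For the same reason, $H_l\ge0$. Positive strength implies that every $H_l$ is positive on some interval $U\subset(-\frac12,\frac12)$ around $0$.

The mean of a bounded random vector lies in the convex hull of its values. Apply this to $v$ on $T\cap U$ and on $T\setminus U$. We obtain a finite nonnegative combination of values $v(t)$ that equals $0$ and gives positive weight to some $t^*\in T\cap U$. By Carathéodory's theorem for cones in $\mathbb R^{n-1}$, the vector $-v(t^*)$ is a nonnegative combination of at most $n-1$ values of $v$.

Thus $\sum_jc_jv(t_j)=0$ for at most $n$ points $t_j\in T$, including $t^*$, with all $c_j>0$. The function $\sum_jc_j\mathbf 1[x>t_j]$ has the same mean in every group. Subtract this mean and call the result $g$. By (1),
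$$\mathbb E_1^lg=-\mathbb E_0^lg=\sum_jc_jH_l(t_j)>0\quad\text{for all }l.$$

Use the $t_j$ as cut points and the values of $g$ as weights. No cut point is an atom. So for small $\delta$, these expectations keep their signs and stay bounded away from $0$ over all truthful strategies. Since $e^z\le1+z+z^2$ for $|z|\le1$, a small positive multiple of $g$ satisfies Lemma 3 with some $\kappa>0$.

**Part 2.** Let $\gamma=\arctan\sigma$ and $\theta_j=(j+1)\gamma$. For $j\in[n]$, let group $j$ be the group $(\theta_j,\theta_j)$ of Section C.1. The hypothesis gives $\gamma<\theta_j<\pi/2-\gamma$, so its leans $a_j,-b_j$ lie in $(-1,1)$. Its strength is $\sigma$. By (5) and the tangent addition formula,
$$e^{\Lambda_1}=\tan\theta_j\tan(\theta_j-\gamma),\qquad e^{\Lambda_0}=\tan\theta_j\tan(\theta_j+\gamma).$$
Hence $f_0^j=f_1^{j+1}$ as distributions on $\{+,-\}$.

Suppose the error is below $1/2$, and take $\rho$ from Lemma 1. By Lemma 2 the hulls are disjoint. We count the changes of $\rho$ along
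$$-b_1<\dots<-b_n<a_1<\dots<a_n.$$
For each $j<n$, either $\rho(a_j)\ne\rho(a_{j+1})$ or $\rho(-b_j)\ne\rho(-b_{j+1})$, since otherwise $Q_0^j=Q_1^{j+1}$. This gives $n-1$ changes.

Strict separation of the hulls gives weights $g$ with $\mathbb E_1^jg>0>\mathbb E_0^jg$ for all $j$. Signal $+$ is more likely under $Y=1$, so $g_{\rho(a_j)}>0>g_{\rho(-b_j)}$. Thus $\rho(-b_n)\ne\rho(a_1)$, which is one more change. An interval rule with $n$ changes uses at least $n+1$ options. ∎

## E Proof of Theorem 4

**Part 1.** We use the standard device of unbiased randomized rounding. Put $r=\sigma^{-2/(m-1)}$ and $k=\lfloor m/2\rfloor$. The options are the numbers $\pm r^{-j}$ for $0\le j<k$, together with $0$ if $m$ is odd. An agent reports one of the two options adjacent to her lean, chosen so that her report $Z$ has $\mathbb E[Z\mid x]=x$.

If $|x|\ge r^{1-k}$, then $\mathbb E[Z^2\mid x]\le rx^2$. Otherwise $\mathbb E[Z^2\mid x]$ equals $r\sigma^2$ for even $m$ and $r\sigma|x|$ for odd $m$. In all cases it is at most $r(x^2+\sigma^2)$, so $\mathbb E^lZ^2\le2r\sigma_l^2$.

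Take $g=Z/(8r)$. By (1), both $\mathbb E_1^le^{-g}$ and $\mathbb E_0^le^g$ are at most
$$1-\frac{\sigma_l^2}{8r}+\frac{2\,\mathbb E^lZ^2}{64r^2}\le1-\frac{\sigma_l^2}{16r}\le 1-\frac\kappa{16}.$$
Deciding by the sign of the sum and applying Markov's inequality gives the claim.

**Part 2.** For each $d\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $d\le1/2$, include the binary groups with leans $(d,-\sigma^2/d)$ and $(-d,\sigma^2/d)$. Each has strength $\sigma$. Fix a strategy, and let
$$\Gamma=\min_{Q_0\in\mathcal Q_0,\,Q_1\in\mathcal Q_1}\sum_k\frac{(Q_1(k)-Q_0(k))^2}{Q_1(k)+Q_0(k)},$$
with $0/0=0$. If $\Gamma=0$, Lemma 2 finishes the proof. Assume $\Gamma>0$.

*Step 1: one weight function for all groups.* The sum equals the maximum over $g\in[-1,1]^m$ of $\mathbb E_{Q_1}[2g-g^2]-\mathbb E_{Q_0}[2g+g^2]$. This expression is concave in $g$ and linear in $(Q_0,Q_1)$. By the minimax theorem, one $g$ satisfies
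$$2\,\mathbb E_1^lg-2\,\mathbb E_0^{l'}g\ge\Gamma+\mathbb E_1^lg^2+\mathbb E_0^{l'}g^2\qquad\text{for all }l,l'.\tag{11}$$

Put $D_l=\mathbb E^l[xg]$ and $D=\min_lD_l$. Taking $l'=l$ gives $4D_l\ge\Gamma+2\mathbb E^lg^2$. Together with $D_l^2\le\sigma^2\mathbb E^lg^2$, this yields
$$\Gamma/4\le D_l\le2\sigma^2,\qquad \mathbb E^lg^2\le2D_l.$$
By (11), some constant lies between $\max_l\mathbb E_0^lg$ and $\min_l\mathbb E_1^lg$. Subtract it from $g$ to obtain $u$. Then
$$\mathbb E^l[xu]=D_l,\qquad|\mathbb E^lu|\le D_l,\qquad \mathbb E^lu^2\le 2D_l+D_l^2\le3D_l.\tag{12}$$

*Step 2: each scale needs a weight.* Consider the group $l$ with leans $(d,-\sigma^2/d)$, and put $z=dD_l/\sigma^2\ge2D_l$. Because $x$ takes two values,
$$\mathbb E^l[u\mid x]=\mathbb E^lu+xD_l/\sigma^2.$$
Hence $\mathbb E^l[u\mid x=d]\ge z/2$. The event $x=d$ has probability $\sigma^2/(d^2+\sigma^2)\ge\sigma^2/(2d^2)$, so $\mathbb E^l[u^2\mid x=d]\le6zd$.

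If no option had $z/8\le u_k\le24d$, then $u\le z/8+u^2/(24d)$ would hold pointwise. Taking conditional expectations would give $z/2\le3z/8$, which is false. So some $u_k>0$ satisfies $u_k/24\le d\le8\sigma^2u_k/D$.

Every point of $[\sigma,1/2]$ lies in $[d,2d)$ for one of our values $d$. The intervals
$$J_k=\big[\,|u_k|/24,\ 16\sigma^2|u_k|/D\,\big]$$
with $u_k>0$ therefore cover $[\sigma,1/2]$. By the mirrored groups, so do those with $u_k<0$.

*Step 3: counting.* Put $S=768\sigma^2/D>1$. On a logarithmic scale, each $J_k$ covers a length of at most $\log S$. By (12), the option with the smallest $|u_k|$ has $u_k^2\le3D$. Its interval ends at or before $\sigma\sqrt S$, so it covers at most $\frac12\log S$ of $[\sigma,1/2]$.

By symmetry, assume this option has $u_k\ge0$. Let $m_+$ options have $u_k\ge0$, and let $m_-=m-m_+$. Since these are integers,
$$\log\frac1{2\sigma}\le\min\big(m_+-\tfrac12,\ m_-\big)\log S\le\frac{m-1}2\log S .$$
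Thus $S\ge\frac14\sigma^{-2/(m-1)}$, and $\Gamma\le4D=3072\sigma^2/S=O(\kappa)$.

Finally, $\Gamma\le8\sigma^2\le1/2$, so the minimizing pair satisfies $\sum\sqrt{Q_0Q_1}\ge1-\Gamma/2\ge e^{-\Gamma}$. By Lemma 2 and (F2), the error is at least $\frac14e^{-2N\Gamma}$. ∎
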